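# A Short Proof of the Error Bound for Hermite Learning with Gradient Data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the error bound of Sheng, Wang and Xiang for Hermite learning. The loss is written as a quadratic form, and the bound follows from one concentration inequality and two orthogonality relations. The covering number assumption is removed and the estimate is improved. An example shows that the printed statement needs an upper restriction on the regularization parameter; the original proof uses a stronger restriction than ours.

**Keywords** Hermite learning, Gradient data, Learning rate, Quadratic form, Reproducing kernel Hilbert space

**2000 MR Subject Classification** 41A25, 46E22, 68Q32, 68T05

## 1 Introduction

Hermite learning (see [1–3]) recovers a function from noisy samples of its values and its gradient. We give a simpler proof of the main theorem of Sheng, Wang and Xiang [3] on the error of this method.

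Let $X\subset\mathbb R^d$ be compact, $M>0$ and $Y=[-M,M]^{d+1}$. Let $\rho$ be a Borel probability measure on $Z=X\times Y$ with marginal $\rho_X$, and let $z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from $\rho$. We write $y=(y^0,\dots,y^d)^{\mathrm T}$, $\partial_0f=f$, $\partial_\alpha f=\partial f/\partial x^\alpha$ for $1\le\alpha\le d$, and

$$\vec f=(\partial_0f,\dots,\partial_df)^{\mathrm T}.$$

The target is the regression vector $\vec f_\rho(x)=\int_Yy\,\mathrm d\rho(y|x)$, which need not be of this form.

Let $K\in C^{(2)}(X\times X)$ be a nonzero Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and

$$k_1=\sup_{x,t\in X,\ 0\le\alpha,\beta\le d}\big|\partial_\alpha^x\partial_\beta^tK(x,t)\big|^{1/2}.$$

The derivative reproducing property (see [1, Theorem 1]) states that, for $x\in X$ and $0\le\alpha\le d$, the function $\partial_\alpha K_x:=\partial^x_\alpha K(x,\cdot)$ belongs to $\mathcal H_K$ and

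$$\partial_\alpha f(x)=\langle f,\partial_\alpha K_x\rangle_{\mathcal H_K},\qquad f\in\mathcal H_K.\tag{1.1}$$

In particular $\langle\partial_\alpha K_x,\partial_\alpha K_t\rangle_{\mathcal H_K}=\partial_\alpha^x\partial_\alpha^tK(x,t)$. Hence $\partial_\alpha K_x$ depends continuously on $x$ and has norm at most $k_1$.

Define the expected and empirical errors by

$$\mathcal E_\rho(\vec f)=\int_Z\|y-\vec f(x)\|_{\mathbb R^{d+1}}^2\,\mathrm d\rho,\qquad \mathcal E_z(\vec f)=\frac1m\sum_{i=1}^m\|y_i-\vec f(x_i)\|_{\mathbb R^{d+1}}^2.$$

For $\lambda>0$, the Hermite learning algorithm ([3, (1.3)], written in vector form in [3, (1.7)]) is

$$f_{z,\lambda}=\arg\min_{f\in\mathcal H_K}\big(\mathcal E_z(\vec f)+\lambda\|f\|_{\mathcal H_K}^2\big).\tag{1.2}$$

Its approximation error is

$$D=D(\vec f_\rho,\lambda)=\inf_{f\in\mathcal H_K}\big(\mathcal E_\rho(\vec f)-\mathcal E_\rho(\vec f_\rho)+\lambda\|f\|_{\mathcal H_K}^2\big).$$

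Since $y-\vec f_\rho(x)$ has conditional mean zero, expanding the square gives

$$\mathcal E_\rho(\vec f)-\mathcal E_\rho(\vec f_\rho)=\|\vec f-\vec f_\rho\|_{L^2(\rho_X)}^2.\tag{1.3}$$

Theorem 1.1 of [3] assumes that

$$\lambda\le\frac{k_1^2\,d}{M^2}\,D,\tag{1.4}$$

that the uniform-norm covering numbers of the balls $\mathcal B_R$ of $\mathcal H_K$ satisfy $\log\mathcal N(\mathcal B_R,\eta)\le c_s(R/\eta)^s$ for some $s\ge0$, and that $0<\delta<\min\{1,4\mathrm e^{-c_s}\}$. It asserts that, with confidence $1-\delta$,

$$\|\vec f_{z,\lambda}-\vec f_\rho\|_{L^2(\rho_X)}^2\le\frac{512\,k_1^4(d+1)^3M\sqrt D}{\lambda^2\sqrt m}\Big(\frac1{\sqrt m}+\frac1{m^{1/(2+s)}}\Big)\Big(\log\frac4\delta\Big)^2+D.\tag{1.5}$$

Its proof also assumes $\lambda\le k_1^2$ (see [3, (2.35)]). That proof has eleven lemmas. It combines Gâteaux derivatives, concentration in a Hilbert space, a uniform deviation bound by covering numbers, and an estimate for the root of an auxiliary equation.

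Other analyses give bounds of a different form. Shi, Guo and Zhou [2] use sampling and integral operators under a source condition. The recent operator analyses [4–5] of learning with differential data obtain rates under a source condition or for a target in $\mathcal H_K$. The elementary analysis of ridge regression in [6] concerns the expected error in a well-specified model.

Our approach is to adjoin one coordinate to $\mathcal H_K$, so that the expected and empirical objectives become quadratic forms. Their difference is represented by a single mean of independent vectors. One bound on this mean applies to all functions at once, including the random function $f_{z,\lambda}$. This leads to the following theorem.

**Theorem 1.1** *Let $K\in C^{(2)}(X\times X)$ be a Mercer kernel, let $\lambda>0$ satisfy* (1.4)*, and let $0<\delta<1$. Put*

$$\Omega=\frac{12\,k_1^4(d+1)^3M\sqrt D}{\lambda^2m}\log\frac{\mathrm e}\delta,\qquad\gamma=\Big(1+\frac\lambda{(d+1)k_1^2}\Big)^{1/2}.$$

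*Then, with confidence $1-\delta$,*

$$\|\vec f_{z,\lambda}-\vec f_\rho\|_{L^2(\rho_X)}^2\le\gamma\,\Omega+D.\tag{1.6}$$

*On the same event, for every $s\ge0$ and with no assumption on covering numbers:*

(i) *if $\lambda\le7000(d+1)k_1^2$, then* (1.5) *holds;*

(ii) *for all larger $\lambda$,* (1.5) *holds with its last term $D$ replaced by $1.001D$.*

We make four comments on this result.

(1) Case (i) contains the range $\lambda\le k_1^2$ treated by the proof in [3]. It also gives the printed constants, whereas the last step of that proof, [3, (2.42)], loses a factor $4$ in both terms.

The condition in (i) follows from (1.4) whenever $d\le7000$, because $D\le(d+1)M^2$. It follows from (1.4) in every dimension if $\|y\|_{\mathbb R^{d+1}}\le M$, as is used for [3, (2.15)], because then $D\le M^2$.

(2) Without a further restriction on $\lambda$, (1.5) is false, so the coefficient of $D$ in (ii) cannot be $1$. To see this, let $n\ge2$ and take

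$$d=2n,\quad M=1,\quad X=[0,1/n]^d,\quad \varphi(x)=x^1+\dots+x^n,\quad K(x,t)=\varphi(x)\varphi(t).$$

Then $k_1=1$ and $\mathcal H_K=\{\theta\varphi:\theta\in\mathbb R\}$. Both the Hilbert norm and the uniform norm of $\theta\varphi$ equal $|\theta|$, so the covering condition holds with $s=c_s=1$.

Let $x=0$ almost surely and $y=(0,\sigma,\dots,\sigma,1,\dots,1)^{\mathrm T}$, with $n$ entries in each block. Here $\sigma=-1$ with probability $\frac14$ and $\sigma=1$ otherwise. The squared error of $\theta\varphi$ is $n(\theta-\frac12)^2+n$. For $\lambda=n^2-n$ and $m=1$, minimizing the two quadratics in $\theta$ gives

$$D=n+\frac{n-1}4,\qquad f_{z,\lambda}=\frac\sigma n\varphi,$$

and (1.4) holds. With probability $\frac14$ the squared error equals $D+\frac54+\frac1n$. For $\delta=\frac15$, however, the right side of (1.5) is $D+O(n^{-1/2})$. Thus (1.5) fails for large $n$.

(3) If $D\le c\lambda^\beta$ and $\lambda\le k_1^2$ satisfies (1.4), then (1.6) gives

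$$\|\vec f_{z,\lambda}-\vec f_\rho\|_{L^2(\rho_X)}^2=O\Big(\frac{\log(\mathrm e/\delta)}{m\lambda^{2-\beta/2}}+\lambda^\beta\Big)$$

for every $C^{(2)}$ Mercer kernel. This rate appears in [3, (1.10)] only for $s=0$, and with a squared logarithm.

(4) The ideas we combine have the following origins.

- Bounding the sample error by a product of two deviations is the idea of [3, Lemmas 2.6–2.7]. Lemma 2.3 below is a version of it, proved in the manner of Strang's first lemma in finite element theory (see [7, Section 4.1]).
- Replacing covering numbers by concentration in the Hilbert–Schmidt norm goes back to [8–9]. The derivation from McDiarmid's inequality is standard.
- Adjoining the response to the feature vector is a familiar device in least squares (see, e.g., [10, Section 4.1]).

The simplification comes from using them together. Both deviations in [3] are then controlled by the same random variable. Unlike the operator approach, the proof needs no resolvent, no spectral calculus, and no separate estimates for the covariance operator and the data vector.

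## 2 Proofs

We first write the two objectives as quadratic forms. Let $H=\mathcal H_K\oplus\mathbb R$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and identify $u\in\mathcal H_K$ with $(u,0)$. For $f\in\mathcal H_K$, $(x,y)\in Z$ and $0\le\alpha\le d$, put

$$\hat f=\Big(f,\frac M{k_1}\Big),\qquad v_\alpha=v_\alpha(x,y)=\Big(\partial_\alpha K_x,\,-\frac{k_1y^\alpha}M\Big).$$

By (1.1),

$$\langle\hat f,v_\alpha\rangle=\partial_\alpha f(x)-y^\alpha,\qquad\|v_\alpha\|^2\le2k_1^2.\tag{2.1}$$

For $p=(f,a)$ and $q=(g,a')$ in $H$, define the bounded symmetric bilinear form

$$Q_\rho(p,q)=\int_Z\sum_{\alpha=0}^d\langle p,v_\alpha\rangle\langle q,v_\alpha\rangle\,\mathrm d\rho+\lambda\langle f,g\rangle.$$

Define $Q_z$ in the same way, with the sample mean in place of the integral. Then (2.1) gives

$$Q_\rho(\hat f,\hat f)=\mathcal E_\rho(\vec f)+\lambda\|f\|^2,\qquad Q_z(\hat f,\hat f)=\mathcal E_z(\vec f)+\lambda\|f\|^2.\tag{2.2}$$

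The only concentration result we quote is McDiarmid's inequality.

**Lemma 2.1** (see [11]) *Let $F:Z^m\to\mathbb R$ be measurable, and suppose that changing any one of its $m$ arguments changes its value by at most $c$. Then, for $0<\delta<1$, with confidence $1-\delta$,*

$$F(z)\le EF+c\sqrt{\frac m2\log\frac1\delta}.$$

**Lemma 2.2** *Let $\varepsilon=2(d+1)k_1^2\sqrt{3\log(\mathrm e/\delta)/m}$. With confidence $1-\delta$,*

$$|(Q_\rho-Q_z)(p,q)|\le\varepsilon\|p\|\,\|q\|\qquad\text{for all }p,q\in H.\tag{2.3}$$

**Proof** We work in the Hilbert space $H\otimes H$, where $\langle p\otimes q,p'\otimes q'\rangle=\langle p,p'\rangle\langle q,q'\rangle$. Put

$$W(x,y)=\sum_{\alpha=0}^dv_\alpha\otimes v_\alpha,\qquad\Delta=EW-\frac1m\sum_{i=1}^mW(x_i,y_i).$$

Then $(Q_\rho-Q_z)(p,q)=\langle\Delta,p\otimes q\rangle$, so it suffices to show $\|\Delta\|\le\varepsilon$.

By (2.1), $\|W\|\le b:=2(d+1)k_1^2$. Independence gives $E\|\Delta\|^2=\frac1mE\|W-EW\|^2\le b^2/m$, hence $E\|\Delta\|\le b/\sqrt m$. Changing one sample changes $\|\Delta\|$ by at most $2b/m$. By Lemma 2.1 and the Cauchy–Schwarz inequality, with confidence $1-\delta$,

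$$\|\Delta\|\le\frac b{\sqrt m}\Big(1+\sqrt{2\log\frac1\delta}\Big)\le\frac b{\sqrt m}\sqrt{3\Big(1+\log\frac1\delta\Big)}=\varepsilon.\qquad\square$$

**Lemma 2.3** *The functionals $g\mapsto Q_\rho(\hat g,\hat g)$ and $g\mapsto Q_z(\hat g,\hat g)$ have unique minimizers $h$ and $f=f_{z,\lambda}$ in $\mathcal H_K$. If* (2.3) *holds, then $u=f-h$ satisfies*

$$Q_\rho(\hat f,\hat f)-Q_\rho(\hat h,\hat h)=Q_\rho(u,u)\le\frac{\varepsilon^2}\lambda\|\hat f\|\,\|\hat h\|.\tag{2.4}$$

**Proof** On $\mathcal H_K$ both forms are bounded and are at least $\lambda\|\cdot\|^2$ on the diagonal, so they are equivalent inner products. Apply the Riesz representation theorem to $-Q_\rho(\hat0,\cdot)$ and $-Q_z(\hat0,\cdot)$ in these inner products. It gives $h,f\in\mathcal H_K$ with

$$Q_\rho(\hat h,g)=0,\qquad Q_z(\hat f,g)=0\qquad\text{for all }g\in\mathcal H_K.\tag{2.5}$$

Thus $Q_\rho(\hat h+g,\hat h+g)=Q_\rho(\hat h,\hat h)+Q_\rho(g,g)$, and likewise for $Q_z$ and $\hat f$. So $h$ and $f$ are the unique minimizers, and taking $g=u$ gives the equality in (2.4).

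Since $u=\hat f-\hat h$, (2.5) and (2.3) yield

$$\begin{aligned}\lambda\|u\|^2\le Q_z(u,u)&=(Q_\rho-Q_z)(\hat h,u)\le\varepsilon\|\hat h\|\,\|u\|,\\ Q_\rho(u,u)&=(Q_\rho-Q_z)(\hat f,u)\le\varepsilon\|\hat f\|\,\|u\|.\end{aligned}$$

The first line gives $\|u\|\le\varepsilon\|\hat h\|/\lambda$. Substituting this in the second proves (2.4). $\square$

**Proof of Theorem 1.1** We work on the event (2.3), with $f,h,u$ as in Lemma 2.3. The infimum defining $D$ is attained at $h$, so $\lambda\|h\|^2\le D$ by (1.3). Comparing $f$ with $0$ in (1.2) gives $\lambda\|f\|^2\le(d+1)M^2$. By (1.4) and the definition of $\gamma$,

$$\lambda\|\hat h\|^2\le D+\frac{\lambda M^2}{k_1^2}\le(d+1)D,\qquad\lambda\|\hat f\|^2\le(d+1)M^2+\frac{\lambda M^2}{k_1^2}=(d+1)M^2\gamma^2.$$

Hence (1.3), (2.2) and (2.4) give

$$\|\vec f-\vec f_\rho\|_{L^2(\rho_X)}^2+\lambda\|f\|^2-D=Q_\rho(u,u)\le\frac{\varepsilon^2(d+1)M\gamma\sqrt D}{\lambda^2}=\gamma\,\Omega.\tag{2.6}$$

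This proves (1.6).

It remains to compare constants. Since $m^{-1/(2+s)}\ge m^{-1/2}$ and $(\log\frac4\delta)^2\ge\log\frac{\mathrm e}\delta$, the first term on the right of (1.5) is at least $\frac{1024}{12}\Omega\ge85\,\Omega$. In case (i) we have $\gamma\le\sqrt{7001}<85$, so (1.6) implies (1.5).

In case (ii) we have $\gamma>83$. By (1.1), $\|\vec u\|_{L^2(\rho_X)}^2\le(d+1)k_1^2\|u\|^2$, and therefore (2.6) gives

$$\gamma^2\|\vec u\|_{L^2(\rho_X)}^2\le\|\vec u\|_{L^2(\rho_X)}^2+\lambda\|u\|^2=Q_\rho(u,u)\le\gamma\,\Omega.$$

As $\|\vec h-\vec f_\rho\|_{L^2(\rho_X)}^2\le D$, the triangle inequality yields

$$\|\vec f-\vec f_\rho\|_{L^2(\rho_X)}^2\le\Big(\sqrt D+\sqrt{\Omega/83}\Big)^2\le1.001D+\frac{1001}{83}\Omega\le1.001D+85\,\Omega.$$

This proves (ii). $\square$
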